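# A Reflection Proof of the Bandit Regret Bound for Demand Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—Load aggregators often observe only the total effect of their commands. Lesage-Landry and Taylor showed that bandit composite objective gradient descent has $O(T^{3/4})$ expected regret under this feedback. We give a short, self-contained proof of their theorem, with slightly smaller constants. The usual analysis smooths the loss and applies Stokes' theorem. We instead pair each random perturbation with its mirror image and apply convexity to three collinear points. No function is smoothed or differentiated.**

## I. Introduction

Flexible loads can offset fluctuations in renewable generation by following a power setpoint. The aggregator that dispatches them does not know in advance how they will respond, and it may only be able to measure their combined consumption. It then faces an Online Convex Optimization (OCO) problem with bandit feedback: each round reveals a single value of the loss.

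For this problem, Lesage-Landry and Taylor [1] proposed Bandit Composite Objective Gradient Descent (`BCOGD`). The algorithm perturbs its decision in a random direction, builds a gradient estimate from the observed loss, and takes a proximal step. The main theorem of [1], restated in [2], bounds its expected regret.

We give a simpler proof of that theorem. A regret analysis needs only one component of the gradient estimate, the one along the line from the comparator to the current decision, and it needs only a lower bound on the mean of that component. A reflection shows that this mean is an average of slopes of chords parallel to the line. Convexity bounds each slope directly.

### A. Related work

Online gradient descent and its telescoping analysis are due to Zinkevich [3]. Duchi et al. [4] extended them to objectives with a regularizer. Flaxman et al. [5] treated bandit feedback with the spherical estimator and the shrunken decision set used below. Kim and Giannakis [6] combined these tools for real-time pricing.

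The analysis in [5] averages the loss over a small ball. It identifies the gradient of this average with the mean of the estimator, using Stokes' theorem and the ratio of the ball's volume to its area. It then transfers a regret bound from the averaged losses to the true ones. The textbook proofs [7, Theorem 6.6], [8, Theorem 6.2] and [9, Chapter 5] follow this route, as does [1]. The shortest version we know is that of He and Zhang [10, Appendix A], who also remove the Lipschitz assumption for an unregularized algorithm on a slightly smaller set. Their key step applies the divergence theorem to a Lipschitz vector field.

Reflection is a standard way to evaluate spherical averages. Saha et al. [11] use it to find the mean of a sign-based gradient estimate. Cutting a ball into parallel chords is also how one begins a proof of the divergence theorem. Our observation is that, for convex losses, the endpoints of the chords are enough. Nothing has to be integrated along a chord, and no surface integral has to be converted into a volume integral.

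### B. Contributions

The algorithm and the theorem belong to [1], and the closest arguments are those of [5] and [10]. We keep the standard analysis of the proximal step, which we prove in full (Section II-B), and we replace the analysis of the estimator. Specifically:

- We prove one inequality that handles both the estimator and the regularizer. It uses only the symmetries of the sphere and convexity (Section III, Lemma 2).
- We deduce the theorem of [1] for every horizon and every value of its tuning parameter, without a smoothed loss, the divergence theorem or a volume computation (Section III, Theorem 1).
- We recover the sharper setpoint tracking bound of [1] without its separate calculation for quadratic losses (Section III).

## II. Background

This section fixes the setting and analyzes the update. Let $N$ be the number of loads and $T\ge1$ the horizon. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^N$, $\mathbb B$ for the closed unit ball and $\mathbb S_1$ for the unit sphere.

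The decision set $\mathcal K\supseteq\mathbb B$ is compact and convex, with diameter $D$. In [1] it is $[-1,1]^N$. For $0<\delta\le1$, put $\mathcal K^{1-\delta}=(1-\delta)\mathcal K$. By convexity,

$$\mathcal K^{1-\delta}+\delta\mathbb B\subseteq\mathcal K,$$

so every function below is evaluated inside $\mathcal K$.

### A. Online convex optimization

The loss in round $t$ is $F_t=f_t+r$, where $f_t$ and $r$ are continuous convex functions on $\mathcal K$. The regularizer $r$ is nonnegative and known. The learner holds a point $\boldsymbol\mu_t\in\mathcal K^{1-\delta}$, draws $\mathbf v_t$ uniformly from $\mathbb S_1$ independently of the past, and plays $\boldsymbol\mu_t+\delta\mathbf v_t$. It observes $f_t$ at that point only. Its regret against a nonrandom $\boldsymbol\mu^*\in\mathcal K$ is

$$R_T=\sum_{t=1}^T\big[F_t(\boldsymbol\mu_t+\delta\mathbf v_t)-F_t(\boldsymbol\mu^*)\big].$$

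The quantity bounded in [1] is $\mathbb E[R_T]$ for an arbitrary given sequence of losses, with $\boldsymbol\mu^*$ a minimizer of $\sum_tF_t$. We allow any nonrandom $\boldsymbol\mu^*$, and we allow $f_t$ to depend on $\mathbf v_1,\dots,\mathbf v_{t-1}$.

### B. BCOGD

Given a step size $\eta>0$ and a starting point $\boldsymbol\mu_1\in\mathcal K^{1-\delta}$, the algorithm computes

$$\mathbf g_t=\frac N\delta f_t(\boldsymbol\mu_t+\delta\mathbf v_t)\,\mathbf v_t,\tag{1}$$

$$\boldsymbol\mu_{t+1}=\underset{\boldsymbol\mu\in\mathcal K^{1-\delta}}{\arg\min}\ \Big\{\eta\,\mathbf g_t^{\mathrm T}\boldsymbol\mu+\tfrac12\|\boldsymbol\mu-\boldsymbol\mu_t\|^2+\eta\, r(\boldsymbol\mu)\Big\}.\tag{2}$$

The next lemma is the Euclidean case of the bound of Duchi et al. [4]. It is deterministic and does not use (1).

**Lemma 1** (Regret bound for the update)**.** *Suppose that $r(\boldsymbol\mu_1)=0$ and $\|\mathbf g_t\|\le G$ for all $t$. Then, for every $\mathbf u\in\mathcal K^{1-\delta}$,*

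$$\sum_{t=1}^T\big[\mathbf g_t^{\mathrm T}(\boldsymbol\mu_t-\mathbf u)+r(\boldsymbol\mu_t)-r(\mathbf u)\big]\le\frac{D^2}{2\eta}+\frac{\eta G^2T}{2}.$$

*Proof.* The objective in (2) is $1$-strongly convex, so its value at $\mathbf u$ exceeds its minimum by at least $\frac12\|\mathbf u-\boldsymbol\mu_{t+1}\|^2$. Adding $\frac12\|\eta\mathbf g_t+\boldsymbol\mu_{t+1}-\boldsymbol\mu_t\|^2\ge0$ to this inequality and dividing by $\eta$ gives

$$\mathbf g_t^{\mathrm T}(\boldsymbol\mu_t-\mathbf u)+r(\boldsymbol\mu_{t+1})-r(\mathbf u)\le\frac{\|\mathbf u-\boldsymbol\mu_t\|^2-\|\mathbf u-\boldsymbol\mu_{t+1}\|^2}{2\eta}+\frac\eta2\|\mathbf g_t\|^2.$$

Sum over $t$ and use $r(\boldsymbol\mu_1)=0\le r(\boldsymbol\mu_{T+1})$. □

## III. Bandit feedback

It remains to compare the summand of Lemma 1 with a difference of losses. The following inequality takes the place of the whole smoothing argument.

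**Lemma 2** (Reflection inequality)**.** *Let $F=f+r$, where $f$ and $r$ are continuous and convex on $\mathcal K$. Let $\mathbf x,\mathbf u\in\mathcal K^{1-\delta}$, and put $\mathbf g=\frac N\delta f(\mathbf x+\delta\mathbf v)\mathbf v$ with $\mathbf v$ uniform on $\mathbb S_1$. Then*

$$\mathbb E[\mathbf g]^{\mathrm T}(\mathbf x-\mathbf u)+r(\mathbf x)-r(\mathbf u)\ \ge\ \min_{\mathbf y\in\mathbb B}F(\mathbf x+\delta\mathbf y)-\max_{\mathbf y\in\mathbb B}F(\mathbf u+\delta\mathbf y).\tag{3}$$

We prove Lemma 2 in Appendix A. When $F$ is Lipschitz, the right side of (3) is $F(\mathbf x)-F(\mathbf u)$ up to an error of order $\delta$. The two lemmas therefore give the regret bound.

**Theorem 1** (Regret bound for `BCOGD`)**.** *Suppose that each $F_t$ is $L$-Lipschitz, that $|f_t|\le B$ on $\mathcal K$, and that $r(\boldsymbol\mu_1)=0$. For any $\chi\ge1$, choose*

$$\eta=\frac{D\chi}{BNT^{3/4}},\qquad\delta=\frac1{T^{1/4}}.\tag{4}$$

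*Then*

$$\mathbb E[R_T]\le\Big(\frac{\chi+\chi^{-1}}2\,DBN+DL+2L\Big)T^{3/4}\le\big(DBN\chi+2DL+2L\big)T^{3/4}.\tag{5}$$

We prove Theorem 1 in Appendix B. The last expression in (5) is the bound of [1, Theorem 1].

**Remark 1.** *As in [1], only the sum $F_t$ is assumed to be Lipschitz. The boundedness hypothesis is stated there for $F_t$ and used in the form $|f_t|\le B$. The former implies the latter because the model of [1] has $f_t\ge0$ and $r\ge0$.*

In setpoint tracking, $f_t$ is the squared tracking error plus a quadratic penalty on the running mean of the signals, $r=\lambda\|\cdot\|_1$ and $\boldsymbol\mu_1=\mathbf 0$. The cube has $D=2\sqrt N\ge2$, so the first inequality in (5) gives

$$\mathbb E[R_T]\le\big(2N^{3/2}B\chi+4\sqrt N L\big)T^{3/4}.$$

This is [1, Eq. (25)]. It is obtained there by showing that (1) is exactly unbiased for quadratic functions. Here it holds for all the losses covered by Theorem 1.

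## IV. Conclusion

We have reproved the `BCOGD` regret bound from two inequalities. One is the usual telescoping bound for a proximal step. The other comes from reflecting the perturbation and comparing the slopes of adjacent chords. The argument works with the original losses throughout, so smooth, nonsmooth and quadratic losses need no separate treatment.

## Appendix

### A. Proof of Lemma 2

Choose orthonormal coordinates in which $\mathbf x-\mathbf u=d\,\mathbf e$, where $d\ge0$ and $\mathbf e=(1,0,\dots,0)^{\mathrm T}$. Write $v(i)$ for the coordinates of $\mathbf v$, and put

$$a=|v(1)|,\qquad\mathbf w=\big(-a,v(2),\dots,v(N)\big)^{\mathrm T},\qquad\mathbf w'=\mathbf w+2a\mathbf e.$$

Given $\mathbf w$, the vector $\mathbf v$ is equally likely to be $\mathbf w$ or its mirror image $\mathbf w'$. Hence

$$\mathbb E[\mathbf g]^{\mathrm T}(\mathbf x-\mathbf u)=\frac N{2\delta}\,\mathbb E\Big[a\,d\,\big(f(\mathbf x+\delta\mathbf w')-f(\mathbf x+\delta\mathbf w)\big)\Big].\tag{6}$$

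The points $\mathbf u+\delta\mathbf w$, $\mathbf x+\delta\mathbf w$ and $\mathbf x+\delta\mathbf w'$ lie on a line in this order, with gaps $d$ and $2\delta a$. By convexity,

$$d\,\big(f(\mathbf x+\delta\mathbf w')-f(\mathbf x+\delta\mathbf w)\big)\ge2\delta a\,\big(f(\mathbf x+\delta\mathbf w)-f(\mathbf u+\delta\mathbf w)\big),\tag{7}$$

where both sides vanish if either gap is zero.

The squares $v(i)^2$ are identically distributed and sum to one, so $\mathbb E[Na^2]=1$. Thus $\widetilde{\mathbb E}[Z]=\mathbb E[Na^2Z]$ is the expectation under a probability measure. Substituting (7) into (6) gives

$$\mathbb E[\mathbf g]^{\mathrm T}(\mathbf x-\mathbf u)\ge\widetilde{\mathbb E}\big[f(\mathbf x+\delta\mathbf w)\big]-\widetilde{\mathbb E}\big[f(\mathbf u+\delta\mathbf w)\big].\tag{8}$$

This already proves the lemma when $r=0$.

To include $r$, let $\mathbf m=\widetilde{\mathbb E}[\mathbf w]\in\mathbb B$. Its first coordinate is nonpositive, and the others vanish by the symmetries $v(i)\mapsto-v(i)$. Translation by $\delta\mathbf m$ therefore slides the segment from $\mathbf u$ to $\mathbf x$ backward along its own line. This cannot increase the increment of a convex function over the segment, so

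$$r(\mathbf x)-r(\mathbf u)\ge r(\mathbf x+\delta\mathbf m)-r(\mathbf u+\delta\mathbf m).\tag{9}$$

By Jensen's inequality, $\widetilde{\mathbb E}[f(\mathbf x+\delta\mathbf w)]\ge f(\mathbf x+\delta\mathbf m)$ and $r(\mathbf u+\delta\mathbf m)\le\widetilde{\mathbb E}[r(\mathbf u+\delta\mathbf w)]$. Adding (8) and (9), we obtain

$$\mathbb E[\mathbf g]^{\mathrm T}(\mathbf x-\mathbf u)+r(\mathbf x)-r(\mathbf u)\ge F(\mathbf x+\delta\mathbf m)-\widetilde{\mathbb E}\big[F(\mathbf u+\delta\mathbf w)\big].$$

Since $\mathbf m,\mathbf w\in\mathbb B$, this implies (3). □

### B. Proof of Theorem 1

Take $\mathbf u=(1-\delta)\boldsymbol\mu^*$. For every $\mathbf y\in\mathbb B$, the point $\boldsymbol\mu_t+\delta\mathbf y$ is within $2\delta$ of the point played, and $\mathbf u+\delta\mathbf y$ is at distance $\delta\|\mathbf y-\boldsymbol\mu^*\|\le\delta D$ from $\boldsymbol\mu^*$. Apply Lemma 2 with $\mathbf x=\boldsymbol\mu_t$, conditionally on $\mathbf v_1,\dots,\mathbf v_{t-1}$. Because $F_t$ is $L$-Lipschitz,

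$$\mathbb E\big[F_t(\boldsymbol\mu_t+\delta\mathbf v_t)-F_t(\boldsymbol\mu^*)\big]\le\mathbb E\big[\mathbf g_t^{\mathrm T}(\boldsymbol\mu_t-\mathbf u)+r(\boldsymbol\mu_t)-r(\mathbf u)\big]+(D+2)L\delta.$$

Sum over $t$, apply Lemma 1 with $G=NB/\delta$, and insert (4):

$$\mathbb E[R_T]\le\frac{D^2}{2\eta}+\frac{\eta N^2B^2T}{2\delta^2}+(D+2)L\delta T=\Big(\frac{DBN}{2\chi}+\frac{DBN\chi}{2}+DL+2L\Big)T^{3/4}.$$

This is the first inequality in (5). The second holds because $\chi\ge1$. □
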